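\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathbb{A}}
\newcommand{\fs}{f^{\mathrm{sym}}}

\begin{document}

\title{Symmetric generation and collapsibility of Gap Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $\A$ be a finite idempotent algebra and let $\kappa(m)$ be the least $k\geq 1$ such that $\A^m$ is generated by the tuples that are constant outside $k$ co-ordinates. Collapsibility says that $\kappa$ is bounded. We ask whether the gap between polynomially and exponentially generated powers survives when generating sets must be closed under permuting co-ordinates; equivalently, whether $\kappa$ is always bounded or linear. We prove that it is for $3$-element algebras with finitely many operations, and we determine which of these are collapsible. Neither hypothesis can be dropped. With infinitely many operations, Gap Algebras realise, up to constant factors, every non-decreasing $h\geq 1$ with $h(m)/m$ non-increasing, and no finite idempotent algebra has any other rate. One of these Gap Algebras is collapsible although no finite set of its term operations is. With finitely many operations, the rates $\log m$ and $\sqrt m$ occur on $4$ elements, and each $m^\gamma$ with $\gamma\in(0,1)$ rational occurs on some finite domain.
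\end{abstract}

\section{Introduction}

Write $f_\A(m)$ for the least size of a generating set of the $m$th power of a finite algebra $\A$. Several gap theorems restrict the growth of this function. Wiegold \cite{Wiegold} showed that for semigroups it is at most linear or else exponential. For general algebras, polynomials of every degree occur \cite{KKS}, but Zhuk \cite{Zhuk} proved that there is still a gap: either $f_\A$ is bounded by a polynomial, which is the \emph{polynomially generated powers} property (PGP), or it is exponential (EGP).

Much of the interest in the PGP comes from the \emph{quantified constraint satisfaction problem}. To verify a positive Horn sentence $\forall x_1\ldots\forall x_m\exists\overline y\,\varphi$ whose relations lie in $\mathrm{Inv}(\A)$, it suffices to let $(x_1,\ldots,x_m)$ range over a generating set of $\A^m$. Chen found two kinds of small generating set. An algebra is \emph{$k$-collapsible} \cite{Chen08} if each of its powers is generated by the tuples that are constant outside $k$ co-ordinates. It is \emph{$k$-switchable} \cite{Chen11} if the tuples that change value at most $k$ times, read from left to right, will do. (We use these definitions throughout; see \cite{CMM,CMMZ} for their equivalence with the original ones.) Every finite algebra with the PGP is switchable \cite{Zhuk}, while Chen gave a $3$-element Gap Algebra that is switchable and not collapsible.

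Switchability needs an ordering of the co-ordinates, and collapsibility does not. This is the whole difference between them. Let $\fs_\A(m)$ be the least size of a generating set of $\A^m$ that is closed under permuting co-ordinates, and let $\kappa_\A(m)$ be the least collapsibility parameter that works for the single power $\A^m$. We will see that $\fs_\A$ is polynomial exactly when $\kappa_\A$ is bounded, and exponential exactly when $\kappa_\A$ is linear.

Zhuk and Martin \cite{ZM} proved that $\mathrm{Pol}(\Delta)$ is collapsible whenever $\Delta$ is a finite set of relations invariant under a switchable Gap Algebra, and this was extended to all switchable idempotent $3$-element algebras in \cite{CMZ}. Their result can be read as a gap theorem: a finitely related idempotent algebra on $3$ elements has $\fs_\A$ polynomial or exponential. This suggests a question that seems not to have been raised. \emph{Is there a gap theorem for symmetric generating sets, or can an algebra fail to be collapsible by only a little?}

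For idempotent $3$-element algebras with finitely many operations, we prove that the gap holds and we classify the collapsible ones (Theorem~\ref{thm:three}). Apart from the EGP there is only one obstruction, and it is the one present in Chen's example: every operation is at once a partial join and a partial meet. This can be tested in polynomial time from the tables. The earlier decision procedure, for structures, requires a singleton source and a given parameter \cite[Section~2.5]{CMMZ}.

The gap fails as soon as either hypothesis is removed. Allowing infinitely many operations, we determine all possible growth rates of $\kappa_\A$ for finite idempotent $\A$, up to constant factors, and show that every one is attained by a $2$-switchable Gap Algebra (Theorem~\ref{thm:all}). This yields a counterpart, for operations, of the limit phenomenon in \cite{ZM}. There, collapsibility holds for every finite set of relations and is lost in the limit. Here it fails for every finite set of operations and is gained in the limit (Corollary~\ref{cor:limit}).

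Finally, we return to finitely many operations. On $4$ elements we obtain $\kappa_\A=\Theta(\log m)$ and $\kappa_\A=\Theta(\sqrt m)$, so that $\fs_\A$ is $m^{\Theta(\log m)}$ and $m^{\Theta(\sqrt m)}$ respectively (Theorem~\ref{thm:four}). On larger domains we obtain $\kappa_\A=\Theta(m^\gamma)$ for every rational $\gamma\in(0,1)$ (Theorem~\ref{thm:rational}). By Zhuk's dichotomy all these algebras have the PGP, so their intermediate growth is entirely the cost of symmetry. We do not determine every rate that is possible with finitely many operations.

\section{Preliminaries}

All algebras are finite and idempotent and have at least two elements. An algebra has \emph{finite type} if it has finitely many basic operations. Let $N_k$ be the set of tuples, of a length given by the context, that take a single value on all but at most $k$ co-ordinates. Then $\kappa_\A(m)$ is the least $k\geq 1$ with $\langle N_k\rangle=A^m$. We picture an equation $u=f(v_1,\ldots,v_n)$ between tuples as a matrix with columns $v_1,\ldots,v_n$ and one row for each co-ordinate.

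Idempotence lets us append the same word to $u$ and to all the $v_i$. Hence
\begin{equation}\label{eq:append}
u\in\langle N_k\rangle \mbox{ and } w\in A^t \quad\Longrightarrow\quad uw\in\langle N_{k+t}\rangle .
\end{equation}
Call $h:\{1,2,\ldots\}\to[1,\infty)$ \emph{admissible} if $h(m)$ is non-decreasing and $h(m)/m$ is non-increasing.

\begin{lemma}\label{lem:admissible}
For every $\A$ there is an admissible $h$ with $\kappa_\A=\Theta(h)$.
\end{lemma}
\begin{proof}
Deleting a co-ordinate shows that $\kappa=\kappa_\A$ is non-decreasing. Let $m\leq M$ and $t=\lceil M/m\rceil$. Every tuple of length $M$ arises from one of length at most $m+|A|$ by repeating each co-ordinate at most $t$ times and permuting. This process is a homomorphism that takes $N_k$ into $N_{tk}$. So (\ref{eq:append}) gives
\[ \kappa(M)\leq t(\kappa(m)+|A|)\leq 2(1+|A|)\,\kappa(m)M/m. \]
Thus $\kappa=\Theta(h)$ for $h(M)=\min_{m\leq M}\kappa(m)M/m$. Clearly $h(M)/M$ is non-increasing, and $h(M+1)=\min\{h(M)\frac{M+1}{M},\kappa(M+1)\}\geq h(M)$. \qed
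\end{proof}

\begin{lemma}\label{lem:sym}
For $m\geq 2$ and $k=\kappa_\A(m)$ we have $\log\fs_\A(m)=\Theta(k\log(2m/k))$, with constants depending only on $|A|$. In particular, $\fs_\A$ is polynomially bounded iff $\A$ is collapsible, and is exponential iff $\kappa_\A=\Theta(m)$.
\end{lemma}
\begin{proof}
The generating set $N_k$ is symmetric and has size at most $\binom mk|A|^{k+1}$. Conversely, every generating set contains a tuple outside $N_{k-1}$. Its most frequent value occurs $t$ times, where $m/|A|\leq t\leq m-k$. For $j=\lceil k/|A|\rceil$ we have $j\leq t\leq m-j$, so the tuple has at least $\binom mj\geq(m/j)^j$ distinct rearrangements. Finally, $m/j\geq\max\{2,m/k\}\geq\sqrt{2m/k}$. \qed
\end{proof}

Let $\alpha,\beta$ be proper subsets of $A$ with $\alpha\cup\beta=A$. The algebra is \emph{$\alpha\beta$-projective} if each basic operation $f$ has an index $i$ such that $x_i\in\alpha$ implies $f(x)\in\alpha$, and $x_i\in\beta$ implies $f(x)\in\beta$. Such $\alpha,\beta$ exist iff $\A$ has the EGP \cite[Theorem~2]{Zhuk}. We need one more result from that paper.

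\begin{lemma}[{\cite[Lemma~9]{Zhuk}}]\label{lem:zhuk}
Let $\emptyset\neq B\subsetneq A$, and suppose there is no $n$ for which $A^n\setminus(A\setminus B)^n$ generates $\A^n$. Then there is $C$ with $B\subseteq C\subsetneq A$ such that $A^n\setminus(A\setminus C)^n\in\mathrm{Inv}(\A)$ for all $n$.
\end{lemma}

On a domain with a distinguished element $c$, let $s$ be the semilattice operation with $s(x,y)=c$ for $x\neq y$. Put $D=\{a,b,c\}$. As in \cite{Chen11,ZM}, a \emph{Gap Algebra} is an algebra on $D$ that has $s$ as a term operation and whose $2$-element subalgebras are $\{a,c\}$ and $\{b,c\}$. Chen's operation $r$ is the idempotent operation with
\[ abbb\mapsto b,\qquad babb\mapsto b,\qquad aaab\mapsto a,\qquad aaba\mapsto a \]
that sends all other non-constant tuples to $c$. The algebra $(D;r,s)$ is $2$-switchable and not collapsible \cite{Chen11}.

Order $\{a,b\}$ by $a<b$. Call an operation $f$ on $D$ a \emph{join-meet operation on $\{a,b\}$} if there are non-empty sets of indices $I,J$ such that, whenever $f(x)\in\{a,b\}$, all $x_i$ with $i\in I\cup J$ lie in $\{a,b\}$ and
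\[ f(x)=\bigvee_{i\in I}x_i=\bigwedge_{j\in J}x_j. \]
For $r$ one can take $I=\{1,2\}$ and $J=\{3,4\}$, and for $s$ one can take $I=J=\{1\}$.

\section{Three-element algebras that are not collapsible}

For an operation $f$ on $D$ and $U\subseteq D$, let $I_U(f)$ be the set of indices $i$ such that $f(x)\in U$ always implies $x_i\in U$. We write $I_a(f)$ for $I_{\{a\}}(f)$. Call a non-empty proper subset $U$ \emph{traceable} if $I_U(f)\neq\emptyset$ for every basic operation $f$.

\medskip
\noindent\textbf{In the next three lemmas}, $\A$ is an algebra on $3$ elements, not necessarily of finite type, that is not collapsible and is not $\alpha\beta$-projective for any $\alpha,\beta$.

\begin{lemma}\label{lem:trace}
The elements can be named so that $\{a\}$ and $\{b\}$ are traceable.
\end{lemma}
\begin{proof}
Fix an element $e$. Suppose the tuples containing $e$ generate $\A^n$ for some $n$. By idempotence, any tuple with at least $n$ entries other than $e$ is then generated by tuples with fewer such entries, so $\A$ is collapsible. (This is the argument for Hubie operations in \cite{Chen08,CMM}.) Hence Lemma~\ref{lem:zhuk} gives a non-empty $U\not\ni e$ with every $D^n\setminus U^n$ invariant. If $I_U(f)$ were empty, we could choose for each $i$ a row $x$ with $f(x)\in U$ and $x_i\notin U$, and these rows would violate the invariance. So every element lies outside some traceable set.

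Suppose $U,U'$ are traceable and $U\cup U'=D$. If $i\in I_U(f)$ and $i'\in I_{U'}(f)$, then $i=i'$, since otherwise a row with $x_i\notin U$ and $x_{i'}\notin U'$ would have no possible value. If $U\cap U'=\emptyset$, this makes $\A$ $UU'$-projective. So $U\cap U'$ is non-empty, and it is traceable.

There are at least two traceable sets, and any two distinct $2$-element sets cover $D$. Hence some singleton $\{a\}$ is traceable. Some traceable set omits $a$. It cannot be $D\setminus\{a\}$, so it is another singleton. \qed
\end{proof}

We keep this naming. Note that $\{a,c\}$ and $\{b,c\}$ are subalgebras.

\begin{lemma}\label{lem:edges}
For every $m$, both $\{a,c\}^m$ and $\{b,c\}^m$ are contained in $\langle N_1\rangle$.
\end{lemma}
\begin{proof}
By symmetry, consider $u\in\{b,c\}^m$, and use induction on the number of $c$s. Fix a co-ordinate $p$ at which $u$ has $c$, and let $u^e$ be $u$ with this entry changed to $e$. We know that $u^b\in\langle N_1\rangle$ and want the same for $u^c$.

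(Case 1: there are a basic operation $f$, an index $j\in I_b(f)$ and a row $x$ over $\{b,c\}$ with $x_j=b$ and $f(x)=c$.) If $x_i=b$, let $v_i=u^b$. If $x_i=c$, let $v_i$ have $c$ at $p$ and $b$ elsewhere. Then $f(v_1,\ldots,v_n)=u^c$. Indeed, at $p$ the row is $x$, and where $u$ has $b$ the row is constant. Every other row lies in $\{b,c\}$ and has $c$ in position $j$, so its value is $c$.

(Case 2: otherwise.) Now each basic $f$ acts on $\{b,c\}$ as the projection onto any $j\in I_b(f)$. Given a row $x$ over $D$, let $v_j=u^{x_j}$, and for $i\neq j$ let $v_i$ have $x_i$ at $p$ and $c$ elsewhere. Applying $f$ shows that
\begin{equation}\label{eq:move}
u^{x_j}\in\langle N_1\rangle\quad\Longrightarrow\quad u^{f(x)}\in\langle N_1\rangle.
\end{equation}
As $\A$ is not $\{b\}\{a,c\}$-projective, there is an instance of (\ref{eq:move}) with $x_j=b$ and $f(x)\neq b$. So we obtain $u^c$ or $u^a$. As $\A$ is not $\{a,c\}\{b,c\}$-projective, some basic $f$ has $I_a(f)\cap I_b(f)=\emptyset$. For this $f$, the row with $a$ in position $j\in I_b(f)$ and $c$ elsewhere has value $c$. Thus (\ref{eq:move}) also leads from $u^a$ to $u^c$. \qed
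\end{proof}

\begin{lemma}\label{lem:joinmeet}
Every basic operation of $\A$ is a join-meet operation on $\{a,b\}$.
\end{lemma}
\begin{proof}
Let $f$ be basic and $n$-ary. Put $C=I_{\{a,b\}}(f)$, $I=I_a(f)\cap C$ and $J=I_b(f)\cap C$. Directly from the definitions, $f$ is a join-meet operation iff
\begin{itemize}
\item[$(*)$] every row with value $b$ has a $b$ in some position of $I$, and every row with value $a$ has an $a$ in some position of $J$.
\end{itemize}
Suppose $(*)$ fails. By symmetry there is $z$ with $f(z)=b$ such that $Z=\{i:z_i=b\}$ is disjoint from $I$. For each $i\in Z$ we can therefore choose a row $x^i$ as follows.
\begin{itemize}
\item If $i\in Z\setminus C$, then $f(x^i)\in\{a,b\}$ and the $i$th entry of $x^i$ is $c$.
\item If $i\in Z\cap C$, then $f(x^i)=a$ and the $i$th entry of $x^i$ is $b$.
\end{itemize}
We prove that every $u\in D^m$ lies in $S=\langle N_{n^2+1}\rangle$, which contradicts non-collapsibility. By Lemma~\ref{lem:edges} and (\ref{eq:append}), $S$ contains all tuples with at most $n^2$ $a$s and all tuples with at most $n^2$ $b$s. For the remaining $u$ we use induction, first on the number of entries other than $c$ and then on the number of $a$s.

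Write $u=f(v_1,\ldots,v_n)$ by choosing rows in the following way. Use $x^i$ at one co-ordinate if $i\in Z\setminus C$, and at $n$ co-ordinates if $i\in Z\cap C$. This takes at most $n^2$ co-ordinates, so $u$ has enough of each value. Use $z$ at all remaining $b$s of $u$, and constant rows everywhere else.

If $i\notin Z$, then $v_i$ has at most $n^2$ $b$s. If $i\in Z\setminus C$, then $v_i$ has more $c$s than $u$. If $i\in Z\cap C$, then $v_i$ has the same $c$s as $u$; moreover at least $n$ of the $a$s have become $b$, while at most $|Z\setminus C|<n$ of the $b$s have become $a$. In every case $v_i\in S$, and so $u\in S$. \qed
\end{proof}

The converse extends Chen's result on $r$. It rests on a counting fact that we will use again later.

\begin{lemma}\label{lem:count}
Let $m>2nk$. Suppose $u\in\{a,b\}^m\setminus N_k$ is the join of at most $n$ tuples over $\{a,b\}$ and is also the meet of at most $n$ such tuples. Then one of these tuples lies outside $N_k$.
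\end{lemma}
\begin{proof}
By duality assume that $u$ has at least $m/2$ $b$s. One of the tuples in the join has at least $m/(2n)>k$ $b$s, and it has $a$ wherever $u$ does. \qed
\end{proof}

\begin{theorem}\label{thm:three}
For an idempotent $3$-element algebra $\A$ of finite type, the following are equivalent.
\begin{enumerate}
\item $\A$ is not collapsible.
\item $\kappa_\A(m)=\Theta(m)$.
\item Either $\A$ is $\alpha\beta$-projective for some $\alpha,\beta$, or its elements can be named so that every basic operation is a join-meet operation on $\{a,b\}$.
\end{enumerate}
These conditions can be tested in polynomial time from the operation tables.
\end{theorem}
\begin{proof}
Clearly 2 implies 1, and Lemma~\ref{lem:joinmeet} shows that 1 implies 3. Assume 3. In the $\alpha\beta$-projective case, the tuples with at most $k$ entries outside $\alpha$, or at most $k$ entries outside $\beta$, form a subalgebra containing $N_k$. It is proper when $m\geq 2k+2$.

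In the join-meet case, let $n\geq 2$ bound the arities and let $m>2nk$. Then $T=\{a,b\}^m\setminus N_k$ is non-empty. By Lemma~\ref{lem:count}, a basic operation can produce a member of $T$ only when one of its arguments is in $T$. So $\langle N_k\rangle$ is disjoint from $T$, and $\kappa_\A(m)\geq m/(2n)$.

For the last claim, try all choices of $\alpha,\beta$ and of $a,b$, using $(*)$. \qed
\end{proof}

\section{About rules}

Our examples are built from partial operations by adding an absorbing element $c$ and the operation $s$. This is the one-point completion of \cite[Section~3.1]{KKS}. We put $c$ to a further use, which is to make certain rows of an operation compulsory.

Let $E$ be a finite set with $|E|\geq 2$ and $c\notin E$. A \emph{rule} over $E$ is a finite table with $n\geq 1$ columns. Each row has $n$ entries from $E$ and an \emph{output} in $E$. Rows may be repeated, and some may be \emph{marked}. Besides the rows that we list, every rule has the unmarked \emph{constant rows} $e\ldots e\mapsto e$ for $e\in E$. If no row is marked, we require that rows with the same entries have the same output.

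An \emph{application} of a rule to $u\in E^m$ assigns to each co-ordinate a row whose output is that entry of $u$, in such a way that every marked row is used at least once. The $n$ columns of the resulting matrix are the \emph{premises}. Co-ordinates that receive constant rows are \emph{frozen}.

Given a set of rules, the \emph{$k$-derivable} tuples form the least subset of $E^m$ that contains $N_k\cap E^m$ and contains $u$ whenever it contains all premises of some application to $u$. Let $\delta(m)$ be the least $k\geq 1$ such that every tuple over $E$ of length at most $m$ is $k$-derivable. A \emph{$k$-trap} is a non-empty set $T\subseteq E^m\setminus N_k$ such that every application to a member of $T$ has a premise in $T$. No member of a $k$-trap is $k$-derivable, so its existence gives $\delta(m)>k$.

Each rule defines an operation on $E\cup\{c\}$. For every marked row $\mu$, add a column that holds $c$ in row $\mu$ and repeats the output in every other row. The operation sends each extended row to its output and everything else to $c$. It is well defined, because two rows with different outputs differ in each added column, and it is idempotent. The \emph{algebra of a set of rules} has these operations together with $s$.

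\begin{lemma}\label{lem:rules}
The algebra $\A$ of a set of rules satisfies $\delta(m)\leq\kappa_\A(m)\leq\delta(m)+1$.
\end{lemma}
\begin{proof}
For each length and each $k$, let $S$ consist of the tuples that contain $c$ or are $k$-derivable. We claim that $S$ is a subalgebra. Let $u$ have no $c$ and be the value of a basic operation on members of $S$. If the operation is $s$, then $u$ equals its arguments. Otherwise every row of the matrix is an extended row of the rule. If some marked row is unused, its added column equals $u$. If all are used, the first $n$ columns are the premises of an application to $u$, and they are $k$-derivable because they have no $c$. This proves the claim. Since $N_k\subseteq S$ and $\kappa_\A$ is non-decreasing, the first inequality follows.

Now let $k=\delta(m)$. For $u\in A^m$, let $u'$ be $u$ with its $c$s deleted. We show $u\in\langle N_{k+1}\rangle$ by induction, first on the length of $u'$ and then on its derivation. Suppose that all but $k$ entries of $u'$ equal $e\in E$. Then either $u=u'\in N_k$, or $u$ is the $s$-product of the tuples obtained by keeping one $c$ and changing the others to $e$. These lie in $N_{k+1}$. Otherwise, consider the last application in the derivation of $u'$. The operation of that rule produces $u$ from the premises and the added columns, all padded with the $c$s of $u$. The premises have shorter derivations, and the padded added columns have more $c$s than $u$. \qed
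\end{proof}

\section{Gap Algebras of every growth rate}

\begin{theorem}\label{thm:all}
For every admissible $h$ there is a $2$-switchable Gap Algebra $\A$ with $\kappa_\A=\Theta(h)$. It has countably many basic operations, all of them join-meet operations on $\{a,b\}$. Up to constant factors, the admissible functions are therefore exactly the functions $\kappa_\A$ of finite idempotent algebras.
\end{theorem}
\begin{proof}
Scale $h$ so that $h(1)=1$; then $h(m)\leq m$. Take $E=\{a,b\}$. One rule lists the four displayed rows of $r$, unmarked, and its operation is $r$. For each $j\geq 1$ there is also a rule $R_j$. With $n_j=\lceil j/h(j)\rceil$, its columns are $X_1,\ldots,X_{n_j},Y_1,\ldots,Y_{n_j},Z$, and its rows are as follows.
\begin{itemize}
\item For $i\leq n_j$ and $e\in E$, the unmarked row $(i,e)$ has output $e$. It has $e$ in $X_i$ and $Y_i$, $a$ in the other $X$s, $b$ in the other $Y$s, and $a$ in $Z$.
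\item There are $\lceil h(j)\rceil$ marked rows. Each is a copy of $(1,b)$, except that it has $b$ in $Z$.
\end{itemize}
In every row the output is the join of the $X$s and the meet of the $Y$s. So all basic operations are join-meet operations, and in particular preserve $\{a,c\}$ and $\{b,c\}$. Thus $\A$ is a Gap Algebra. It is $2$-switchable because it has $r$ and $s$.

(Upper bound.) Let $k=\lceil h(m)\rceil$ and let $u\notin N_k$ be a tuple over $E$ of length at most $m$. Since $n_mk\geq m$, we can split its co-ordinates into $n_m$ blocks of size at most $k$, some perhaps empty, with the first block consisting of $k$ $b$s. Apply $R_m$, using the marked rows on the first block and the rows $(i,a),(i,b)$ on block $i$ for $i>1$. Every premise is in $N_k$. So $\delta(m)\leq\lceil h(m)\rceil$.

(Lower bound.) Let $1\leq k<h(m)/4$, so that $m>4k$. We claim that $E^m\setminus N_k$ is a $k$-trap. The rule for $r$ is covered by Lemma~\ref{lem:count} with $n=2$. Consider an application of $R_j$ to $u\notin N_k$. If $h(j)>k$, the premise $Z$ has more than $k$ $b$s and has $a$ wherever $u$ does, so it is outside $N_k$. If $h(j)\leq k$, then $j<m$, so
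\[ n_j\leq\lceil m/h(m)\rceil\leq 2m/h(m)<m/(2k), \]
and Lemma~\ref{lem:count} applies again. Hence $\delta(m)\geq h(m)/4$.

Lemmas~\ref{lem:rules} and~\ref{lem:admissible} complete the proof. \qed
\end{proof}

Collapsibility from a singleton source is certified by a single term operation, a Hubie operation \cite{Chen08,CMM}. The example in \cite{ZM} that needs a larger source is also certified by a single operation. In general no finite certificate of this kind exists.

\begin{corollary}\label{cor:limit}
There is a collapsible Gap Algebra $\A$ such that $\kappa_{(D;F)}=\Theta(m)$ for every finite set $F$ of term operations of $\A$.
\end{corollary}
\begin{proof}
Take $h=1$ in Theorem~\ref{thm:all}. The members of $F$ are term operations of some reduct of $\A$ to finitely many basic operations, and Theorem~\ref{thm:three} applies to that reduct. \qed
\end{proof}

\section{Intermediate growth in finite type}

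In both constructions below, a tuple can be brought towards a constant only in small steps. A marked row makes the steps leave traces behind, and $\kappa_\A$ measures how many traces must accumulate.

\subsection{The case of four elements}

\begin{theorem}\label{thm:four}
There are idempotent $4$-element algebras $\mathbb S$ and $\mathbb L$ of finite type with $\kappa_{\mathbb S}(m)=\Theta(\sqrt m)$ and $\kappa_{\mathbb L}(m)=(1+o(1))\log_2 m$.
\end{theorem}
\begin{proof}
Take $E=\mathbb Z_3$. Both algebras have the \emph{merging rule}
\[ 200\mapsto 0,\qquad 101\mapsto 1,\qquad 221\mapsto 2, \]
with no marked row. For each $i\in\mathbb Z_3$, one of its premises replaces the unfrozen $i$s by $i-1$ and changes nothing else. Each algebra also has three \emph{moving rules}. One is shown below, with a star on the marked row. The other two are obtained by adding $1$ or $2$ to all entries and outputs.
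\[
\mathbb S:\quad
\begin{array}{ccc|ccl}
0&0&1&0&\mapsto&0\\
0&1&0&1&\mapsto&0\\
0&1&0&2&\mapsto&0\ \ \star\\
0&0&1&1&\mapsto&1
\end{array}
\qquad\qquad
\mathbb L:\quad
\begin{array}{ccc|cccl}
0&0&1&0&1&\mapsto&0\\
0&0&1&1&0&\mapsto&0\\
0&1&0&2&2&\mapsto&0\ \ \star\\
0&0&1&1&1&\mapsto&1
\end{array}
\]
Write $v_1,v_2,v_3$ for the premises to the left of the bar, and call those to the right the \emph{main} premises.

(Upper bounds.) Merging with nothing frozen gives premises that each omit a value. By cyclic symmetry it suffices to derive tuples over $\{0,1\}$. Apply the displayed rule, and apply it again to the main premises for as long as they contain a $0$. Each time, freeze only the $2$s and use the marked row exactly once.

For $\mathbb S$, let $t=\lceil\sqrt m\rceil$ and use the second row on $t-1$ further $0$s, or on all that remain. After at most $t$ steps no $0$ is left, and there are never more than $t$ $2$s. So the last main premise and all the $v_i$ lie in $N_{2t}$, and $\delta(m)\leq 2t$.

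For $\mathbb L$, divide the other $0$s evenly between the first two rows. The number of $0$s falls from $x$ to at most $\lfloor x/2\rfloor$ in both main premises. Each branch has at most $\lfloor\log_2m\rfloor+1$ steps and gains one $2$ per step. So $\delta(m)\leq\lfloor\log_2m\rfloor+1$.

(Lower bounds.) Fix $k\geq 1$ and put
\[
\begin{array}{lll}
\varphi(x,y)=x+ky, & \quad B=k^2 & \quad\mbox{for }\mathbb S,\\
\varphi(x,y)=(x+y)2^y, & \quad B=k2^k & \quad\mbox{for }\mathbb L.
\end{array}
\]
In both cases $\varphi$ is non-decreasing in each argument, $\varphi(x-1,y+1)\geq\varphi(x,y)$, and $\varphi(x,y)\geq x+y$. Also, $\varphi(x,y)\leq B$ if $x+y\leq k$, and $\varphi(x,y)>B$ if $y>k$. Write $\#_i$ for the number of $i$s in a tuple, and set
\[ \Phi_0=\varphi(\#_2,\#_1),\qquad\Phi_1=\varphi(\#_0,\#_2),\qquad\Phi_2=\varphi(\#_1,\#_0). \]
Suppose $m>5B$, and let $T$ consist of the tuples in $E^m$ with all three $\Phi_i>B$. We prove that $T$ is a $k$-trap, which gives both lower bounds. It is disjoint from $N_k$, and it contains any tuple with more than $k$ entries of each value. Let $u\in T$.

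Suppose the merging rule is applied. Let $i$ be a most frequent value of $u$, and take the premise that replaces $i-1$ by $i+1$. There $\Phi_i$ has not decreased, and the other two $\Phi$s are at least $\#_i\geq m/3>B$. So this premise is in $T$.

Suppose a moving rule is applied; by symmetry, the displayed one. The premise $v_1$ arises from $u$ by changing some $1$s to $0$, which decreases neither $\Phi_1$ nor $\Phi_2$. So $v_1\in T$ unless $\Phi_0(v_1)\leq B$. We may therefore assume that at most $B$ frozen entries are non-zero. These include all the $2$s of $u$. Let $t$ be the number of co-ordinates whose row begins $010$.

(Case 1: $t>m/2$.) The premise $v_3$ arises from $u$ by changing some $0$s to $1$, so $\Phi_0$ does not decrease. It has at least $t>B$ $0$s, so $v_3\in T$.

(Case 2: $k<t\leq m/2$.) The premise $v_2$ has more than $k$ $1$s and at least $m/2-B>B$ $0$s, so $v_2\in T$.

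(Case 3: $t\leq k$.) A main premise arises from $u$ by changing some $0$s to $1$ or $2$, so $\Phi_0$ does not decrease. It has at most $B+k$ $2$s, so $\Phi_2\geq m-B-k>B$. It remains to consider $\Phi_1$. The marked row makes $\#_2$ rise by at least $1$. For $\mathbb S$, $\#_0$ falls by $t\leq k$, so $\Phi_1$ does not decrease. For $\mathbb L$, one of the two main premises retains at least half of $\#_0+\#_2$, and there $\Phi_1$ does not decrease. So some main premise is in $T$.

The theorem now follows from Lemma~\ref{lem:rules}. \qed
\end{proof}

\subsection{The case of a rational exponent}

Fix integers $1\leq p<q$. Let $E=\{a,b\}\cup E_0\cup E_1$, where $E_0$ and $E_1$ are disjoint copies of $\{0,1\}^q$. Call bits $p+1,\ldots,q$ \emph{high}. In $E_j$, let $o_j=00\ldots0$ and $\iota_j=10\ldots0$, let $L_j$ be the set of words with first bit $1$, and let $H_j$ be the set of words with some high bit $1$. The first $p$ bits will force $p$ nested loops, and the high bits will count the iterations.

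Every rule has two \emph{guard} columns, one holding $a$ in all listed rows and the other holding $b$. The remaining columns are as follows.

The \emph{reset rule} has one unmarked row with output $e$ for each $e\in E$. For each $j\in\{0,1\}$ and $P\subseteq E$ it has a column $(j,P)$, which holds $\iota_j$ if $e\in P$ and $o_j$ if $e\notin P$.

Let $j\in\{0,1\}$ and $1\leq i<q$. An \emph{$i$-transition} is a pair $w\to w'$ of words in $E_j$ that agree, except that bit $i$ may fall from $1$ to $0$ and bit $i+1$ may rise from $0$ to $1$. When $i<p$, we insist that bit $i+1$ does rise. The transition is \emph{counted} if bit $i$ falls or $w'\in H_j$. An \emph{$i$-rule} on $E_j$ has a row with output $w$ for each $i$-transition $w\to w'$. Its \emph{main} column holds $w'$. It has a \emph{gate} column $(e,\beta)$ for each $e\in\{a,b\}$ and $\beta\in\{0,1\}$. This holds $e$ if the transition is counted and $w$ has first bit $\beta$, and otherwise holds the other element of $\{a,b\}$. One transition in which bit $i+1$ rises is marked, and we include a rule for each choice of this transition.

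\begin{lemma}\label{lem:upper}
These rules have $\delta(m)=O(m^{p/q})$.
\end{lemma}
\begin{proof}
Let $k=\lceil 2m^{p/q}\rceil$. We show that every tuple of length at most $m$ is $qk$-derivable. We may assume that its length exceeds $qk$, and then $M=\lceil m/k\rceil\leq 2m/k$ satisfies $M^p\leq k^{q-p}$.

We never freeze a co-ordinate, so guard premises are constant. After one reset it suffices to derive a tuple over $\{o_j,\iota_j\}$. We follow a sequence of main premises, using these recursive procedures. To \emph{lower} a bit means to let it fall at $k$ co-ordinates, or wherever it is $1$ if there are fewer.
\begin{itemize}
\item $\mathrm{Step}(i)$, for $i<p$. Apply an $i$-rule that lowers bit $i$ and raises bit $i+1$ everywhere. Then repeat $\mathrm{Step}(i+1)$ until bit $i+1$ is $0$ everywhere.
\item $\mathrm{Step}(i)$, for $p\leq i<q$. If $i+1<q$ and bit $i+1$ is $1$ at $k$ co-ordinates, first perform $\mathrm{Step}(i+1)$. Then apply an $i$-rule that lowers bit $i$ and raises bit $i+1$ at exactly one co-ordinate.
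\end{itemize}
Repeat $\mathrm{Step}(1)$ until bit $1$ is $0$ everywhere. In all, $\mathrm{Step}(p)$ is called at most $M^p$ times. For $p\leq i<q-1$, $\mathrm{Step}(i+1)$ is called at most $1/k$ times as often as $\mathrm{Step}(i)$. So bit $q$ is raised at most $M^p/k^{q-1-p}\leq k$ times.

It follows that no high bit is ever $1$ at more than $k$ co-ordinates. Each application therefore has at most $k+(q-p)k\leq qk$ counted co-ordinates, and its gate premises lie in $N_{qk}$. In the last main premise the first $p$ bits are $0$ everywhere, so it too lies in $N_{qk}$. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
These rules have $\delta(m)=\Omega(m^{p/q})$.
\end{lemma}
\begin{proof}
Let $k\geq1$ and $K=5k$. Define weights by
\[ \omega_1=1,\qquad \omega_{i+1}=\frac{2K}{m}\,\omega_i\ \ (i<p),\qquad \omega_{i+1}=K\omega_i\ \ (p\leq i<q), \]
and let $W=\omega_1+\cdots+\omega_q$. If $2K\leq m$, each $\omega_i$ is at most $\max\{1,\omega_q\}$, and $K\omega_q=2^{p-1}K^q/m^{p-1}$. So there is $\varepsilon>0$, depending only on $p$ and $q$, such that $k\leq\varepsilon m^{p/q}$ implies
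\[ K\leq KW\leq m/100. \]
Assuming this, we construct a $k$-trap in $E^m$.

The \emph{$j$-weight} of a word in $E_j$ is the sum of the $\omega_i$ over its bits equal to $1$. Every other element of $E$ has $j$-weight $W$, and the $j$-weight of a tuple is the sum over its entries. For $e\in\{a,b\}$ put $P(e,j)=\{e\}\cup L_j$. Let $T$ consist of those $u$ for which there is a pair $(e,j)$ such that more than $k$ entries of $u$ lie outside $P(e,j)$, and one of the following holds.
\begin{itemize}
\item[(I)] More than $k$ entries of $u$ equal $e$.
\item[(II)] The $j$-weight of $u$ is at least $m/3$, and each of $\{a,b\}$, $E_{1-j}$ and $H_j$ contains at most $K$ entries of $u$.
\end{itemize}
In (II), the entries in the three named sets weigh at most $3KW$ in total. Bits $2,\ldots,p$ of the other entries weigh at most $4K$ in total. So more than $m/4$ entries lie in $L_j$. For either type, then, more than $k$ entries lie inside $P(e,j)$ and more than $k$ lie outside. Hence $T\cap N_k=\emptyset$, and plainly $T\neq\emptyset$.

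Consider an application to $u\in T$. Choose a pair $(e,j)$ for $u$, giving type (I) if possible. The rules and $T$ are symmetric in $a$ and $b$, so assume $e=a$ and write $P=P(a,j)$. Let $v_a$ and $v_b$ be the guard premises, which replace every unfrozen entry by $a$ and by $b$ respectively. Note that $v_b$ has more than $k$ entries outside $P$.

Suppose first that $v_a$ has at most $k$ $a$s. Then at most $k$ co-ordinates are unfrozen and $u$ has at most $k$ $a$s. So $u$ has type (II), and no pair gives it type (I). Its entries in $L_j$ lie outside $P(b,1-j)$, so it has at most $k$ $b$s. Therefore $v_b$ has at most $3k$ entries in $\{a,b\}$. Replacing entries by $b$ does not reduce the $j$-weight, so $v_b\in T$, of type (II).

We may now assume that $v_a$ has more than $k$ $a$s and that neither guard premise is in $T$. Then $v_a$ has at most $k$ entries outside each of $P(a,0)$ and $P(a,1)$, so at most $2k$ frozen entries differ from $a$. Since $v_b\notin T$, at most $k$ frozen entries equal $a$. Thus at most $3k$ co-ordinates are frozen.

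(Case 1: the reset rule.) If at least $m/2$ entries of $u$ lie in $P$, take the premise $(j,P)$. All its unfrozen entries are $o_j$ or $\iota_j$, and at least $m/2-3k\geq m/3$ are $\iota_j$. Entries outside $P$ have stayed outside $P$. So it has type (II) for $(a,j)$.

Otherwise take the premise $(1-j,E\setminus P)$. Likewise, its unfrozen entries are $o_{1-j}$ or $\iota_{1-j}$, and at least $m/3$ are $\iota_{1-j}$. The entries of $u$ in $P$, of which there are more than $k$, are frozen or become $o_{1-j}$. Either way they end up outside $P(b,1-j)$. So this premise has type (II) for $(b,1-j)$.

(Case 2: an $i$-rule.) Every $a$ in $u$ is frozen, so there are at most $k$ of them and $u$ has type (II). As at least $m-3k>K$ co-ordinates are unfrozen, the rule is on $E_j$.

In the gate premise $(a,1)$, the entries of $u$ outside $P$ stay outside $P$. In the gate premise $(a,0)$, at least $m/4-3k>k$ entries from $L_j$ become $b$. So if either of these premises has more than $k$ $a$s, it lies in $T$, of type (I). We may therefore assume that at most $2k$ co-ordinates are counted.

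Consider the main premise. Bit $1$ never rises, so entries outside $P$ stay outside $P$. Entries outside $E_j$ are unchanged, and no new ones appear. Each entry in $H_j$ is at a frozen or counted co-ordinate, so there are at most $5k=K$ of them. Finally, the falls of bit $i$ reduce the $j$-weight by at most $K\omega_i$. If $i<p$, bit $i+1$ rises at $m-3k\geq m/2$ co-ordinates or more. If $i\geq p$, it rises at least once, because of the marked row. In both cases this adds at least $K\omega_i$. So the main premise has type (II), and $T$ is a $k$-trap. \qed
\end{proof}

\begin{theorem}\label{thm:rational}
For all integers $1\leq p<q$ there is an idempotent algebra $\A$ of finite type, on $2^{q+1}+3$ elements, with
\[ \kappa_\A(m)=\Theta(m^{p/q})\qquad\mbox{and}\qquad\log\fs_\A(m)=\Theta(m^{p/q}\log m). \]
\end{theorem}
\begin{proof}
Take the algebra of the finitely many rules above, and combine Lemmas~\ref{lem:upper} and~\ref{lem:lower} with Lemmas~\ref{lem:rules} and~\ref{lem:sym}. \qed
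\end{proof}

\end{document}
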